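# Stochastic Heavy Ball without replacement: constant step sizes suffice, and reshuffling hurts

Claude

*Autonomous unpublished manuscript*

## Abstract

Sebbouh, Gower and Defazio proved that the last iterate of the stochastic heavy ball method (SHB), in its iterate-averaging form, converges *almost surely* on smooth convex problems. They need square summable step sizes or an overparametrized model. We ask what remains of this requirement when a finite sum is sampled without replacement.

Under random reshuffling, a constant step size is enough: the function values converge *almost surely* at the rate $1/k$, up to logarithms. With a fixed order, a constant step size gives convergence of the iterates and the rate $o(1/k)$. If the Hessians are also Lipschitz, the step sizes may grow, and the rate is arbitrarily close to $o(k^{-4/3})$. No overparametrization or variance reduction is involved.

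We then prove that the exponents $1$ and $4/3$ are optimal among all heavy ball methods with predetermined step sizes and momentum in $[0,1]$. For these methods, reshuffling at every epoch is therefore polynomially slower in the worst case than never reshuffling.

## 1 Introduction

We study the finite-sum problem
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad n\ge2,$$
with a nonempty solution set $\mathcal X_*$ and minimum value $f_*$. Starting from $x_{-1}=x_0$, the stochastic heavy ball method (Polyak, 1964) iterates
$$x_{k+1}=x_k-\alpha_k\nabla f_{i_k}(x_k)+\beta_k(x_k-x_{k-1}).\tag{SHB}$$
Sebbouh et al. (2021) generate $\alpha_k$ and $\beta_k$ from a single sequence of step sizes $\eta_k$, as recalled in Section 1.3. Their theory draws the indices $i_k$ independently and needs $\sigma^2\sum_k\eta_k^2<\infty$, where $\sigma^2$ is the gradient variance at a solution. Yet their experiments keep $\eta_k$ constant, and implementations usually go through the data in epochs. *Which step sizes does their method need when the data are sampled without replacement?*

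### 1.1 Contributions and Background

Table 1 collects our asymptotic rates. Below, $T$ counts epochs, $L$ is the smoothness constant and $D$ bounds the initial distance to a solution.

**Almost sure convergence of SHB.** With independent indices, Sebbouh et al. (2021) obtain convergence of the iterates and rates arbitrarily close to $o(1/\sqrt k)$. They reach $o(1/k)$ with a constant step size $\eta$ only when $\sigma=0$. Otherwise their constant-step bounds stop at an error of order $\eta\sigma^2$. Reshuffled heavy ball with constant momentum is analyzed by Qiu et al. (2024). Shaw and Whalley (2025) view it as a splitting scheme, and show that momentum reduces the asymptotic bias on strongly convex problems.

*Contributions.* **1.** Under random reshuffling, the condition $\sum_k\eta_k^2<\infty$ can be replaced by $\sum_k\eta_k^2/k<\infty$, with the same bound $\eta_k\le1/(8L)$. The function values converge even when $\eta_k$ is constant. **2.** With a fixed order and a small constant step size, the iterates converge and the rate is $o(1/k)$, for every $\sigma$.

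**Rates for shuffling methods.** On smooth convex sums, shuffled SGD has the rate $T^{-2/3}$ (Mishchenko et al., 2020; Nguyen et al., 2021), which is tight for small constant steps (Cha et al., 2023). Liu (2026) sharpened the reshuffling bound to
$$\frac{LD^2}{nT}+\min\Big\{\frac{\sigma D}{\sqrt{nT}},\Big(\frac{L\sigma^2D^4}{nT^2}\Big)^{1/3}\Big\}.$$
Last-iterate versions are studied by Liu and Zhou (2024) and Chen and Zhang (2026).

The best dependence on $T$ that we know of without variance reduction is due to Tran et al. (2022). They apply Nesterov extrapolation once per epoch, with step sizes that depend on $T$. They obtain $(LD^2+\sigma^2/L)/T$ for any order, and $(LD^2+\sigma^2/(nL))/T$ for random orders. They avoid momentum at every step because it can accumulate errors. Methods that form full gradients reach $T^{-2}$ and are outside our scope.

*Contributions.* **1.** Under reshuffling, SHB has a last-iterate bound that is never worse in order than that of Tran et al. When $\sigma\asymp LD$, it is better by a factor $\min\{T,n^{1/3}\}$. **2.** With a fixed order and Lipschitz Hessians, the rate is $T^{-4/3}$.

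**Limits of heavy ball.** Recent work on heavy ball with exact gradients includes lower bounds (Ma and Zhang, 2026) and acceleration by randomized schedules (He and Zhang, 2026). Our lower bounds have a different source, namely the sampling.

*Contributions.* No predetermined schedule with $\beta_k\in[0,1]$ has an exponent above $4/3$ for any order, or above $1$ under reshuffling. The parameters of Sebbouh et al. thus give the optimal exponent in both cases.

| Sampling | Hessians | Step size $\eta_k$ | Rate at the last iterate | Ref. |
|---|---|---|---|---|
| independent | – | $k^{-1/2-\epsilon}$ | $o(k^{-1/2+\epsilon})$ a.s. | Sebbouh et al. |
| reshuffling | – | constant | $o(\log^{1+\epsilon}k/k)$ a.s. | Thm. 2.1 |
| reshuffling | – | $\log^{-1/2-\epsilon}k$ | $o(\log^{1/2+\epsilon}k/k)$ a.s. | Cor. 2.2 |
| fixed order | – | constant | $o(1/k)$ | Cor. 3.2 |
| fixed order | Lipschitz | $k^{1/3-\epsilon}$ | $o(k^{-4/3+\epsilon})$ | Cor. 3.2 |

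*Table 1: Rates for $f(x_k)-f_*$ when $\sigma\ne0$. Step sizes are given up to a constant factor.*

### 1.2 Assumptions and general consequences

The first assumption holds throughout.

**Assumption 1.1.** Each $f_i$ is convex, and $\nabla f_i$ is $L$-Lipschitz.

Fix $x_*\in\mathcal X_*$ and $D\ge\|x_0-x_*\|$. Define
$$\xi_i=\nabla f_i(x_*),\qquad \sigma^2=\frac1n\sum_i\|\xi_i\|^2,\qquad h_i(x)=f_i(x)-f_i(x_*)-\langle\xi_i,x-x_*\rangle,$$
and $h=\frac1n\sum_ih_i=f-f_*$. Each $h_i$ is nonnegative and $L$-smooth, so
$$\|\nabla h_i\|^2\le2Lh_i,\qquad\text{and }\sqrt{h_i}\text{ is }\sqrt{L/2}\text{-Lipschitz}.\tag{1}$$
The same holds for $h$. All the $h_i$ vanish on $\mathcal X_*$, so $\xi_i$, $h_i$ and $\sigma$ do not depend on the choice of $x_*$.

The second assumption is used only for fixed orders.

**Assumption 1.2.** There are $\nu\in[0,1]$ and $M\ge0$ such that, for all $i,x,y$,
$$\big|f_i(y)-f_i(x)-\tfrac12\langle\nabla f_i(x)+\nabla f_i(y),y-x\rangle\big|\le M\|y-x\|^{2+\nu}.$$

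Assumption 1.1 already gives this with $\nu=0$ and $M=L$. For $\nu>0$, it holds if each $\nabla^2f_i$ is $\nu$-Hölder with constant $M$. Least squares and logistic regression satisfy it with $\nu=1$.

The letters $C$ and $c$ denote large and small positive absolute constants. In particular, they do not depend on $n$ or $d$.

### 1.3 SHB in iterate-averaging form, without replacement

Let $S_k=\sum_{t<k}\eta_t$, $\lambda_k=S_k/(4\eta_k)$ and $z_0=x_0$. The method of Sebbouh et al. (2021) is
$$\boxed{z_{k+1}=z_k-\eta_k\nabla f_{i_k}(x_k),\qquad x_{k+1}=\frac{\lambda_{k+1}x_k+z_{k+1}}{\lambda_{k+1}+1}.}\tag{SHB-IMA}$$
It coincides with (SHB) for $\alpha_k=\eta_k/(1+\lambda_{k+1})$ and $\beta_k=\lambda_k/(1+\lambda_{k+1})$. A constant $\eta$ gives $\alpha_k=4\eta/(k+5)$ and $\beta_k=k/(k+5)$. Although $\alpha_k\to0$, the total displacement that momentum extracts from one gradient is still $\eta$ times that gradient.

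An *epoch* is a block $\{tn,\dots,tn+n-1\}$ in which each index is used once. Under *random reshuffling*, the orders of the epochs are independent and uniform. Under a *fixed order*, $i_{k+n}=i_k$. This covers both cyclic passes and a single initial shuffle.

**Condition 1.** The $\eta_k$ are positive, $\sqrt{k+1}\,\eta_k$ is nondecreasing, and $\eta_k/(k+1)$ is nonincreasing.

This allows $\eta_k=\eta(k+1)^q$ for every $q\in[-\frac12,1]$.

## 2 *Almost sure* convergence rates for SHB with random reshuffling

**Theorem 2.1.** Run (SHB-IMA) with random reshuffling. Let Condition 1 hold, with $\eta_k\le1/(8L)$ for all $k$.

1. If $\sigma^2\sum_{k\ge1}\eta_k^2/k<\infty$, then almost surely $x_k$ converges to a point of $\mathcal X_*$ and $f(x_k)-f_*=o(1/S_k)$.
2. If $\eta_k=\eta$, then $\mathbb E[f(x_k)-f_*]=O(\log k/k)$, with a constant depending only on $n,L,\eta,\sigma,D$. Moreover, $f(x_k)-f_*=o(\log^{1+\epsilon}k/k)$ almost surely, for every $\epsilon>0$.

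**Idea of the proof.** The full argument is in Appendix B. The Lyapunov function of Sebbouh et al. pays $2\eta^2$ times the gradient variance at each step, which is why they need square summability.

Under reshuffling, their function-value terms still telescope inside an epoch, but they leave a bias. This bias is the loss of the last, still unseen, sample minus the average loss, and it enters with a favorable sign and the weight $S_{k+n}$. To leading order, it equals $n\eta/(2\lambda_k)$ times the variance. Since $S_k=4\eta\lambda_k$, it cancels the variance paid during the whole epoch.

We estimate the bias by exchanging two samples, a coupling due to Nagaraj et al. (2019) and Sherman et al. (2021) and also used by Liu (2026). The cancellation is the new ingredient.

**Corollary 2.2.** Let $0<\epsilon\le\frac12$, $0<\eta\le1/(8L)$ and $\eta_k=\eta/\log^{1/2+\epsilon}(k+e^2)$. Then almost surely $x_k$ converges to a minimizer, and $f(x_k)-f_*=o(\log^{1/2+\epsilon}k/k)$.

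The same argument gives non-asymptotic bounds.

**Theorem 2.3.** Let Condition 1 hold and let $K=nT$. Suppose that $LS_n\le c$ and that $\eta_k\le1/(8L)$ for $k<K$. Under random reshuffling,
$$\mathbb E[f(x_{K-1})-f_*]\le\frac C{S_K}\Big(D^2+\sigma^2\sum_{k<K}\frac{n\eta_k^2(1+nL\eta_k)}{k+n}\Big).$$

**Corollary 2.4.** Take $\eta_k=\bar\eta(k+1)/K$, where
$$\bar\eta=\min\Big\{\frac1{8L},\ \frac{cT}{nL},\ \frac D{\sigma\sqrt n},\ \Big(\frac{D^2}{n^2L\sigma^2}\Big)^{1/3}\Big\}.$$
Then
$$\mathbb E[f(x_{K-1})-f_*]\le C\Big(\frac{LD^2}{T^2}+\frac{LD^2}{nT}+\frac{\sigma D}{\sqrt n\,T}+\frac{(L\sigma^2D^4)^{1/3}}{n^{1/3}T}\Big).$$

By the arithmetic-geometric mean inequality, this is at most a constant times the bound of Tran et al. (2022). Its last term is smaller by a factor $T^{1/3}$ than the corresponding term for reshuffled SGD.

## 3 Convergence rates for SHB with a fixed order

For a fixed order, define
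$$\Delta=\frac1n\max_{j\le n}\Big\|\sum_{t<j}\xi_{i_t}\Big\|\le\sigma,\qquad R_k^2=D^2+n^4\Delta^2\sum_{j=n}^k\frac{\eta_j^2}{j^2}\Big(L\eta_j+\frac1j\Big).$$

**Theorem 3.1.** Let Assumption 1.2 and Condition 1 hold, with $(\eta_k)$ nondecreasing and concave. Run (SHB-IMA) with a fixed order. Let $2n\le K\le\infty$, and suppose that
$$n\eta_k\Big(\frac{nL}k+M\Big(\frac{nR_k}k\Big)^\nu\Big)\le c\qquad\text{for }2n\le k\le K.\tag{2}$$
Then $f(x_k)-f_*\le CR_k^2/S_k$ for these $k$. If $K=\infty$ and $R_\infty<\infty$, then $x_k$ converges to a point of $\mathcal X_*$ and $f(x_k)-f_*=o(1/S_k)$.

Here $R_\infty<\infty$ as soon as $\sigma^2\sum_k\eta_k^3/k^2<\infty$. This is the condition that replaces square summability.

**Idea of the proof.** The full argument is in Appendix C. The periodic noise $\xi_{i_k}$ produces a small ripple in the iterates, which we subtract. This is a second-order version of the virtual iterates of Mishchenko et al. (2020).

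We then test the recursion against $x_{k+n}-x_{k-n}$. Because the same function is used at times $k-n$ and $k$, everything telescopes up to the error of the trapezoidal rule. The result is an $n$-periodic analogue of the modified energy of the Störmer–Verlet scheme (Hairer et al., 2003). Such energies are applied to heavy ball with exact gradients in arXiv:2612.10227.

**Corollary 3.2.** For any fixed order, the following hold.

1. Under Assumption 1.1 alone, let $\eta_k=\eta\le c/(nL)$. Then $x_k$ converges to a minimizer and $f(x_k)-f_*=o(1/k)$.
2. Let $\eta_k=\eta(k+1)^q$, with $0\le q<\frac13$, $q\le\nu$, and $\eta$ small enough in terms of $q,n,L,M,\sigma,D$. Then $x_k$ converges to a minimizer and $f(x_k)-f_*=o(k^{-1-q})$.
3. Let $\nu=1$, $T\ge2$ and $\Delta\le LD$. Take $\eta_k=s(k+1)/n^2$, with $s=c\min\{(L+MD)^{-1},(D^2/(L\Delta^2T^2))^{1/3}\}$. Then
$$f(x_{nT})-f_*\le C\Big(\frac{(L+MD)D^2}{T^2}+\frac{(L\Delta^2D^4)^{1/3}}{T^{4/3}}\Big).$$

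## 4 Lower bounds for every heavy ball schedule

Let $\mathcal P$ be the class of problems with $d=1$, $n=2$, $L=\nu=M=D=1$ and $\sigma\le1$. A *schedule* is a deterministic sequence of pairs $\alpha_k\ge0$, $\beta_k\in[0,1]$. It *has exponent* $r>0$ for a sampling rule if the iterates of (SHB) satisfy
$$\sup_{\mathcal P}\mathbb E[f(x_k)-f_*]=O(k^{-r}).$$

**Theorem 4.1.** Suppose that a schedule has exponent $r$.

1. For any sampling rule, $r\le4/3$. If $\sup_k\beta_k<1$, then $r\le2/3$.
2. Under random reshuffling, $r\le1$.

The proof of the second item follows the determinant of the covariance of $(x_k,x_{k-1})$. Each reshuffle increases it, and only a momentum below one can decrease it. A schedule must therefore take small steps or forget its velocity quickly. In both cases it is slow on nearly flat functions.

Combining this with Theorems 2.1 and 3.1 gives the optimal exponents.

**Corollary 4.2.** The supremum of the exponents of all schedules is $1$ under random reshuffling and $4/3$ under a fixed order. Both suprema are approached by (SHB-IMA).

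These lower bounds concern guarantees that hold at every iteration. We make no optimality claim for schedules tuned to a single horizon.

# Appendix

Appendix A gathers shared tools. Appendices B, C and D prove the results of Sections 2, 3 and 4. In Appendices A to C, $O(a)$ denotes a scalar or vector of norm at most $Ca$, and
$$\theta_k^2=Ln^2\eta_k/k.$$

## A Auxiliary lemmas

**Lemma A.1.** Under Condition 1, for $k\ge1$,
$$k/8\le\lambda_k\le k/2,\qquad k\eta_k/2\le S_k\le2k\eta_k,\qquad 0\le1-\beta_k\le16/k,$$
and $\theta_k$ is nonincreasing. For $k/2\le j\le2k$, the ratios $\eta_j/\eta_k$, $\lambda_j/\lambda_k$ and $S_j/S_k$ are $1+O(|j-k|/k)$.

*Proof.* For $t\le k$, we have $\frac{t+1}{k+1}\le\frac{\eta_t}{\eta_k}\le\sqrt{\frac{k+1}{t+1}}$. Summing over $t<k$ gives
$$k/2\le S_k/\eta_k\le\sqrt{k+1}\,(2\sqrt k-1)\le2k.$$
Also $|\eta_k/\eta_{k+1}-1|\le1/(k+2)$ and $\lambda_{k+1}=(\lambda_k+\frac14)\eta_k/\eta_{k+1}$, so $|\lambda_{k+1}-\lambda_k|\le1$. The remaining claims follow. ∎

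**Lemma A.2.** If $LS_k\le\frac12$, then for all $j\le k$,
$$\max\{\|z_j-x_*\|,\|x_j-x_*\|\}\le2D+2\max_{l\le k}\Big\|\sum_{t<l}\eta_t\xi_{i_t}\Big\|.$$
The same holds with each norm replaced by its root mean square.

*Proof.* We have $z_j=x_0-\sum_{t<j}\eta_t\xi_{i_t}-\sum_{t<j}\eta_t\nabla h_{i_t}(x_t)$. Each $x_t$ is a deterministic convex combination of $z_0,\dots,z_t$. Hence the last sum has norm at most $LS_k\max_{l\le k}\|z_l-x_*\|$, and it can be absorbed. ∎

**Lemma A.3** (Robbins and Siegmund, 1971). Let $V_t,U_t\ge0$ be adapted, and let $Z_t\ge0$ be deterministic and summable. If $\mathbb E[V_{t+1}+U_{t+1}\mid\mathcal F_t]\le V_t+Z_t$, then almost surely $V_t$ converges and $\sum_tU_t<\infty$.

The next lemma is a variant of Opial's classical argument.

**Lemma A.4.** Let $u_t\in\mathbb R^d$ and $e_t\in\mathbb R$, with $\liminf e_t\ge0$. Suppose that $\|u_t-x\|^2+e_t$ has a finite limit for every $x$ in a dense subset of $\mathcal X_*$. Suppose also that $e_t\to0$ and $h(u_t)\to0$ along some subsequence. Then $e_t\to0$, and $u_t$ converges to a point of $\mathcal X_*$.

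*Proof.* The sequence $u_t$ is bounded, so the limit exists for every $x\in\mathcal X_*$ by approximation. A further subsequence of $u_t$ converges to some $x_\infty\in\mathcal X_*$. For $x=x_\infty$ the limit is therefore zero, and both terms must tend to zero. ∎

## B Proofs for Section 2

Write $v_j=x_j-x_{j-1}$ and $p_j=z_j-x_j=\lambda_jv_j$. Let $N_j=\|z_j-x_*\|^2+\|p_j\|^2$ and $\delta_k=n/k+\theta_k^2$, and define
$$V_k=N_k+S_kh(x_{k-1}),\qquad Q_k=\sum_{j=k}^{k+n-1}\big(\eta_jh(x_j)+\lambda_{j+1}\|v_{j+1}\|^2\big).$$

### B.1 Progress over one epoch

**Lemma B.1.** There is an absolute constant $c_1>0$ with the following property. Let $k$ be a multiple of $n$ with $\delta_k\le c_1$, and let $\eta_j\le1/(8L)$ for $k\le j<k+n$. Conditionally on the earlier epochs,
$$\mathbb E\big[V_{k+n}+\tfrac14Q_k\big]\le V_k+Cn\eta_k^2\delta_k\sigma^2.$$

*Proof.* All expectations are conditional on the earlier epochs. Put $m=k+n-1$, $J=\{k,\dots,m\}$, $I=i_m$, $\eta=\eta_k$ and $\delta=\delta_k$. Let $g_j=\nabla f_{i_j}(x_j)$ and $F_i=f_i-f_i(x_*)$.

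**Step 1: telescoping.** Square the identities $z_{j+1}-x_*=z_j-x_*-\eta_jg_j$ and $(1+\lambda_{j+1})v_{j+1}=p_j-\eta_jg_j$, and add them:
$$N_{j+1}+(1+2\lambda_{j+1})\|v_{j+1}\|^2=N_j-2\eta_j\langle g_j,x_j-x_*\rangle-S_j\langle g_j,v_j\rangle+2\eta_j^2\|g_j\|^2.$$
Convexity of $f_{i_j}$ then gives
$$N_{j+1}+\lambda_{j+1}\|v_{j+1}\|^2+(\eta_j+S_{j+1})F_{i_j}(x_j)\le N_j+S_jF_{i_j}(x_{j-1})+2\eta_j^2\|g_j\|^2.$$
Given $i_k,\dots,i_{j-1}$, the indices $i_j$ and $I$ have the same law. We may thus replace $F_{i_j}$ by $F_I$ in expectation, and the terms weighted by $S_j$ telescope. With $b_j=\mathbb E[F_I(x_j)-h(x_j)]$, we obtain
$$\mathbb E[V_{k+n}+Q_k]\le V_k+2\sum_{j\in J}\eta_j^2\mathbb E\|g_j\|^2-S_{k+n}b_m-\sum_{j\in J}\eta_jb_j.\tag{3}$$

**Step 2: freezing the gradients.** Let $a_i=\nabla f_i(x_k)$ and $\bar a=\nabla f(x_k)$. Define
$$\tau^2=\frac1n\sum_i\|a_i\|^2,\qquad\rho^2=\mathbb E\max_{j\in J}\|x_j-x_k\|^2,\qquad\mathcal R=\delta\tau^2+\tau L\rho+L^2\rho^2.$$
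Each $i_j$ is uniform. Smoothness and (1) therefore give, for $j\in J$,
$$\mathbb E\|g_j\|^2=\tau^2+O(\mathcal R),\qquad\|\bar a\|^2\le2L\,\mathbb Eh(x_j)+C\mathcal R.\tag{4}$$

**Step 3: the bias.** For $k\le l<m$, let $x^{(l)}$ be the run in which $i_l$ and $I$ are exchanged. We have $h(x_j)=\frac1n\sum_{l\in J}F_{i_l}(x_j)$. By symmetry, $\mathbb EF_I(x_j)$ equals $\mathbb EF_{i_l}(x_j)$ if $l\ge j$, and equals $\mathbb EF_{i_l}(x_j^{(l)})$ if $l<j$. Hence, by convexity,
$$b_j=\frac1n\sum_{l=k}^{j-1}\mathbb E\big[f_{i_l}(x_j^{(l)})-f_{i_l}(x_j)\big]\ge\frac1n\sum_{l=k}^{j-1}\mathbb E\big\langle\nabla f_{i_l}(x_j),x_j^{(l)}-x_j\big\rangle.\tag{5}$$
When (SHB) is unrolled, the coefficient of $-g_l$ in $x_j$ is
$$\Gamma_{j,l}=\alpha_l\sum_{t=l}^{j-1}\beta_{l+1}\cdots\beta_t=(1+O(n/k))(j-l)\frac\eta{\lambda_k}.$$
Put $d_l=\nabla f_{i_l}(x_l)-\nabla f_I(x_l)$. For $l<j\le m$,
$$x_j^{(l)}-x_j=\Gamma_{j,l}d_l-\sum_{t=l+1}^{j-1}\Gamma_{j,t}\big(\nabla f_{i_t}(x_t^{(l)})-\nabla f_{i_t}(x_t)\big).$$
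Since $L\sum_t\Gamma_{j,t}\le C\theta_k^2\le\frac12$, we first get $\max_j\|x_j^{(l)}-x_j\|\le C(n\eta/\lambda_k)\|d_l\|$. Substituting this back gives
$$x_j^{(l)}-x_j=\frac\eta{\lambda_k}\big((j-l)d_l+O(n\delta\|d_l\|)\big).$$
The pair $(i_l,I)$ is uniform among pairs of distinct indices, so
$$\mathbb E\langle a_{i_l},a_{i_l}-a_I\rangle=\frac n{n-1}(\tau^2-\|\bar a\|^2)\ge0.$$
Replacing the gradients in (5) by the frozen ones now yields
$$b_j\ge\frac\eta{\lambda_k}\Big(\frac{(j-k)(j-k+1)}{2(n-1)}(\tau^2-\|\bar a\|^2)-Cn\mathcal R\Big).$$
Since $S_k=4\eta\lambda_k$, it follows that
$$S_{k+n}b_m\ge2n\eta^2(\tau^2-\|\bar a\|^2)-Cn\eta^2\mathcal R,\qquad\sum_{j\in J}\eta_jb_j\ge-Cn\eta^2\mathcal R.$$
Insert these bounds and (4) into (3). The leading terms in $\tau^2$ cancel. Up to $O(n\eta^2\mathcal R)$, what remains is $4L\sum_j\eta_j^2\mathbb Eh(x_j)\le\frac12\mathbb EQ_k$. Therefore
$$\mathbb E\big[V_{k+n}+\tfrac12Q_k\big]\le V_k+Cn\eta^2\mathcal R.\tag{6}$$

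**Step 4: absorbing the remainder.** We have $\rho^2\le n\sum_{j\in J}\mathbb E\|v_{j+1}\|^2$. Using $\eta L\le\frac18$ and $k\le8\lambda_{j+1}$, we get
$$n\eta^2L^2\rho^2\le\delta\,\mathbb EQ_k.$$
By (1), $\tau^2\le C(\sigma^2+L\,\mathbb Eh(x_j)+L^2\rho^2)$ for every $j\in J$. Averaging over $j$ gives
$$n\eta^2\tau^2\le Cn\eta^2\sigma^2+C\,\mathbb EQ_k.$$
For any $\omega\ge1$, we have $\tau L\rho\le\omega\delta\tau^2+L^2\rho^2/(\omega\delta)$. Thus
$$n\eta^2\mathcal R\le C\omega\delta n\eta^2\sigma^2+C(\omega\delta+1/\omega)\,\mathbb EQ_k.$$
Choose $\omega$ large and then $c_1$ small, and substitute in (6). ∎

### B.2 Proof of Theorem 2.1 and Corollary 2.2

Here $C'$ may depend on $n,L,\eta_0,\sigma,D$. Since $\eta_k$ is bounded, $\delta_k\le C'/k$. So Lemma B.1 applies at all large $k=tn$, with an error term at most $C'\sigma^2\eta_{tn}^2/t$.

We first control the iterates inside an epoch. One step multiplies $\max\{\|z_j-x_*\|,\|x_j-x_*\|\}$ by at most $9/8$ and adds at most $C'$. At $j=k$, this maximum is at most $2\sqrt{V_k}$. Using $v_j=p_j/\lambda_j$ and (1), we obtain for $k\le j<k+n$
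$$\|x_j-x_{k-1}\|\le\frac{C'(1+\sqrt{V_k})}k,\qquad S_jh(x_j)\le CS_kh(x_{k-1})+\frac{C'(1+V_k)}k.\tag{7}$$

*Item 1.* By Lemma A.3, almost surely $\sum_tQ_{tn}<\infty$ and $V_{tn}$ converges for every $x_*$ in a countable dense subset of $\mathcal X_*$. Let
$$u_t=z_{tn},\qquad e_t=\|p_{tn}\|^2+S_{tn}h(x_{tn-1}).$$
Since $e_{t+1}\le Ctn\,Q_{tn}$, we have $e_t\to0$ along a subsequence. Along it, $h(x_{tn-1})\to0$ and $z_{tn}-x_{tn-1}\to0$, so $h(u_t)\to0$. Lemma A.4 now shows that $e_t\to0$ and that $z_{tn}$ converges to a minimizer. By (7), the convergence of $x_j$ and the rate extend to all indices.

The step sizes of Corollary 2.2 satisfy Condition 1 and the summability hypothesis. The corollary follows because $S_k\asymp k\eta_k$.

*Item 2.* Summing Lemma B.1 gives $\mathbb EV_{tn}\le C'\log t$ for $t\ge2$. Lemma A.3 also applies to $V_{tn}/\log^{1+\epsilon/2}t$, which is therefore almost surely bounded. Both claims follow from (7). ∎

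### B.3 Proof of Theorem 2.3 and Corollary 2.4

Let $k_0$ be the least multiple of $n$ with $n/k_0\le c_1/2$. For $k\ge n$, we have $\theta_k^2\le2LS_n$. Also $S_{k_0}\le CS_n$. So, for small $c$, Lemma B.1 applies from $k_0$ on, and $LS_{k_0}\le\frac12$.

The $\xi_{i_t}$ are centered and satisfy $\mathbb E\langle\xi_{i_t},\xi_{i_{t'}}\rangle\le0$ for $t\ne t'$. Hence Lemma A.2 gives
$$\mathbb EV_k\le C\Big(D^2+\sigma^2\sum_{t<k}\eta_t^2\Big)\qquad\text{for }k=\min\{k_0,K\}.$$
Add the error terms $Cn\eta_k^2\delta_k\sigma^2=C\sigma^2n^2\eta_k^2(1+nL\eta_k)/k$ of the later epochs. The theorem follows from $V_K\ge S_Kh(x_{K-1})$.

For the corollary, $S_n\le\bar\eta n/T$, so the theorem applies. It gives
$$C\Big(\frac{D^2}{\bar\eta nT}+\frac{\bar\eta\sigma^2}T+\frac{nL\bar\eta^2\sigma^2}T\Big).$$
The choice of $\bar\eta$ makes the first term the largest, and substituting $\bar\eta$ gives the stated bound. ∎

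## C Proofs for Section 3

### C.1 Removing the periodic noise

Let $B_k$ be the $n$-periodic sequence with zero mean and $B_{k+1}-B_k=\xi_{i_k}$. Let $\chi_k=\sum_{t=1}^kB_t$, which is also $n$-periodic. Then $\|B_k\|\le2n\Delta$ and $\|\chi_k\|\le2n^2\Delta$.

The increments $\eta_k'=\eta_{k+1}-\eta_k$ are nonincreasing and lie in $[0,\eta_k/(k+1)]$. For $k\ge1$, define
$$\zeta_k=\eta_kB_k-\eta_k'\chi_k+\sum_{t>k}(\eta_{t-1}'-\eta_t')\chi_t,\qquad\varrho_k=\frac{n^2\Delta\eta_k}k.$$
Direct subtraction gives $\zeta_{k+1}-\zeta_k=\eta_k\xi_{i_k}$. Moreover, $\zeta_k=\eta_kB_k+O(\varrho_k)$.

In this appendix, we use the notation
$$\hat z_k=z_k+\zeta_k,\qquad y_k=x_k+\frac{\eta_k}{\lambda_k}\chi_k,\qquad p_k=\hat z_k-y_k,$$
$$g_k=\nabla h_{i_k}(x_k),\qquad G_k=\eta_kg_k,\qquad w_k=x_{k+n}-x_k.$$
Recall that $\lambda_k(x_k-x_{k-1})=z_k-x_k$ and $\chi_k-\chi_{k-1}=B_k$. By Lemma A.1, for $k\ge2n$,
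$$\begin{aligned}\hat z_{k+1}&=\hat z_k-G_k,&\lambda_k(y_k-y_{k-1})&=p_k+O(\varrho_k),\\x_k&=y_k+O(\varrho_k),&w_k&=y_{k+n}-y_k+O(n\varrho_k/k).\end{aligned}\tag{8}$$

### C.2 A Lyapunov function for a fixed order

Let $H_j=h_{i_j}(x_j)$, $U_j=H_j+\frac12\langle g_j,w_j\rangle$ and $N_k=\|\hat z_k-x_*\|^2+\|p_k\|^2$. Define
$$\Phi_k=N_k+\frac1n\sum_{j=k-n}^{k-1}S_{j+n}U_j+2\sum_{m=1}^{n-1}\Big(1-\frac mn\Big)\sum_{j=k-m}^{k-1}\langle G_j,G_{j+m}\rangle,$$
and
$$\mathcal E_k=\|p_k\|^2+S_kh(y_k),\qquad\kappa_k=(1+LS_k)\varrho_k^2,\qquad A_k^2=\mathcal E_k+\kappa_k.$$
Only the term $\|\hat z_k-x_*\|^2$ depends on the choice of $x_*$.

**Lemma C.1.** There is an absolute constant $c_2>0$ with the following property. Let $k$ be a multiple of $n$ with $n/k+\theta_k\le c_2$. Then:

1. $\|x_j-y_k\|^2+S_jh(x_j)\le CA_k^2$ for $k\le j<k+n$.
2. $\big|\Phi_k-\|\hat z_k-x_*\|^2-\mathcal E_k\big|\le\frac12\mathcal E_k+C\kappa_k$.
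3. If also $n\eta_kM(nA_k/k)^\nu\le c_2$, then $\Phi_{k+n}\le\Phi_k-\frac n{4k}\mathcal E_k+C\frac nk\kappa_k$.

*Proof.* Drop the index $k$ from $A,\theta,\varrho,\kappa$. Let $\epsilon=n/k+\theta$ and $\omega=\epsilon A+\sqrt\kappa$. Since $\theta\asymp\frac nk\sqrt{LS_k}$, we have $\theta\varrho\le C\frac nk\sqrt\kappa$. Also, $C\omega A\le\frac18\mathcal E_k+C_1\kappa$ for some absolute $C_1$, provided that $c_2$ is small.

**Step 1: estimates on a window.** Let $W=\{k-n,\dots,k+2n\}$ and $P=\max_{j\in W}\|p_j\|$. By (8), for $j\in W$,
$$\|y_j-y_k\|\le C\tfrac nk(P+\varrho),\qquad\|x_j-y_k\|\le C\big(\tfrac nkP+\varrho\big).$$
By (1), for every $i$,
$$\Big|\sqrt{S_kh_i(x_j)}-\sqrt{S_kh_i(y_k)}\Big|\le C(\theta P+\sqrt\kappa).\tag{9}$$
Each index occurs at most four times in $W$. So (1), (9) and the Cauchy–Schwarz inequality give $\sum_{j\in W}\|G_j\|\le C\theta(A+\theta P)$. Hence $\|p_j-p_k\|\le C\epsilon(A+P)$, which forces $P\le CA$. We conclude that
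$$\sum_{j\in W}\|G_j\|\le C\theta A,\qquad\|p_j-p_k\|\le C\epsilon A,\qquad\|y_j-y_k\|\le C\tfrac nkA\quad(j\in W),\tag{10}$$
and that $\|w_j\|\le C\frac nkA$ for $|j-k|\le n$.

Any $n$ consecutive steps use each index once. So for each such block $J'\subset W$, (9) gives
$$\frac{S_k}n\sum_{j\in J'}H_j=S_kh(y_k)+O(\omega A).\tag{11}$$
Item 1 follows from these estimates. They also give $\Phi_k=\|\hat z_k-x_*\|^2+\mathcal E_k+O(\omega A)$, which proves item 2.

**Step 2: one iteration.** Let $j\in J=\{k,\dots,k+n-1\}$. Squaring $\hat z_{j+1}-x_*=\hat z_j-x_*-G_j$ and $p_{j+1}+(y_{j+1}-y_j)=p_j-G_j$ gives
$$N_{j+1}-N_j\le-2\langle G_j,y_j-x_*\rangle-2\langle p_{j+1},y_{j+1}-y_j\rangle-4\langle G_j,p_j-\tfrac12G_j\rangle.\tag{12}$$
By convexity, $\langle g_j,x_j-x_*\rangle\ge H_j$. Together with (8) and (10), this bounds the sum over $J$ of the first two terms by
$$-2\sum_{j\in J}\eta_jH_j-\frac{2n}{\lambda_k}\|p_k\|^2+C\frac nk\omega A.\tag{13}$$

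**Step 3: the third term.** Counting how often each increment of $\hat z$ occurs gives the exact identity
$$\frac1{2n}\sum_{t=j-n+1}^{j+n}\hat z_t=\hat z_j-\frac12G_j-\frac12\sum_{m=1}^{n-1}\Big(1-\frac mn\Big)(G_{j+m}-G_{j-m}).$$
Write $\hat z_t=y_t+p_t$. By (8) and (10), the left side equals
$$y_j+\frac{\lambda_j}{2n}(w_j+w_{j-n})+O\big(\tfrac nkA+\varrho\big).$$
Therefore
$$p_j-\tfrac12G_j=\frac{\lambda_j}{2n}(w_j+w_{j-n})+\frac12\sum_{m=1}^{n-1}\Big(1-\frac mn\Big)(G_{j+m}-G_{j-m})+O\big(\tfrac nkA+\varrho\big).$$
Take the inner product with $-4G_j$, and consider the three resulting terms.

The remainders sum over $J$ to $O(\frac nk\omega A)$. The middle term exactly cancels the increment, from $j$ to $j+1$, of the double sum in $\Phi$. The first term is $-\frac{S_j}{2n}\langle g_j,w_j+w_{j-n}\rangle$. Since $i_{j-n}=i_j$, Assumption 1.2 applied to $h_{i_j}$ gives
$$\tfrac12\langle g_j,w_j+w_{j-n}\rangle=U_j-U_{j-n}+O\big(M\|w_{j-n}\|^{2+\nu}\big).$$
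The single sum in $\Phi$ has the increment $\frac1n(S_{j+n}U_j-S_jU_{j-n})$. Adding it to the first term leaves
$$\frac{S_{j+n}-S_j}n\,U_j+O\Big(\frac{S_k}nM\Big(\frac{nA}k\Big)^{2+\nu}\Big).$$
By (10) and (11), the sum of this expression over $J$ is
$$\sum_{j\in J}\eta_jH_j+O\Big(\frac nk\omega A+\frac nkA^2\,n\eta_kM\Big(\frac{nA}k\Big)^\nu\Big).\tag{14}$$

**Step 4: conclusion.** Add (13) and (14). By (11), $\sum_{j\in J}\eta_jH_j=\frac n{4\lambda_k}S_kh(y_k)+O(\frac nk\omega A)$. Since $\lambda_k\le k/2$, we obtain
$$\Phi_{k+n}-\Phi_k\le-\frac n{2k}\mathcal E_k+C\frac nk\big(\omega A+c_2A^2\big).$$
For small $c_2$, this proves item 3. ∎

### C.3 Proof of Theorem 3.1

By Lemma A.1, $R_k^2-D^2\asymp\sum_{j=n}^k\kappa_j/j$, and $\kappa_k\le C\sum_{k/2\le j\le k}\kappa_j/j$ for $k\ge2n$. In particular, $\kappa_k\le CR_k^2$ and $n\Delta\eta_n\le CR_{2n}$.

Let $k_0$ be the least multiple of $n$ with $n/k_0\le c_2/2$. For small $c$, condition (2) at $k=2n$ gives $LS_{k_0}\le\frac12$, and $\theta_k\le c_2/2$ for all $k\ge2n$.

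Summation by parts gives $\|\sum_{t<j}\eta_t\xi_{i_t}\|\le2n\Delta\eta_j$. By Lemma A.2, $x_j$ and $z_j$ therefore stay within $CR_{2n}$ of $x_*$ for $j\le k_0$. This proves the bound of the theorem for $k\le k_0$. By Lemma C.1(2), it also gives $\Phi_{k_0}\le CR_{k_0}^2$.

We proceed by induction over the multiples $k$ of $n$ in $[k_0,K]$. If Lemma C.1(3) applied at all the previous ones, then
$$\Phi_k\le\Phi_{k_0}+C\sum_{j=n}^k\kappa_j/j\le CR_k^2.$$
Lemma C.1(2) then gives $A_k\le CR_k$. These constants do not depend on $k$ or $c$. So, for small $c$, condition (2) implies the hypothesis of Lemma C.1(3) at $k$, and the induction continues. Lemma C.1(1) gives the bound of the theorem throughout each epoch.

Now let $K=\infty$ and $R_\infty<\infty$. Then $\kappa_k\to0$ and $\sum_t\kappa_{tn}/t<\infty$. For every $x_*\in\mathcal X_*$, the sequence $\Phi_{tn}$ is bounded below and is nonincreasing up to summable errors. It therefore converges, and $\sum_t\mathcal E_{tn}/t<\infty$.

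Along a subsequence, $\mathcal E_{tn}\to0$, and hence $h(\hat z_{tn})\to0$. Apply Lemma A.4 with $u_t=\hat z_{tn}$ and $e_t=\Phi_{tn}-\|\hat z_{tn}-x_*\|^2$. By Lemma C.1(2), its hypotheses hold, and its conclusion gives $A_{tn}\to0$ and $y_{tn}\to x_\infty\in\mathcal X_*$. Lemma C.1(1) then shows that $x_j\to x_\infty$ and $S_jh(x_j)\to0$. ∎

### C.4 Proof of Corollary 3.2

For item 1, use $\nu=0$ and $M=L$. Then (2) holds and $R_\infty<\infty$.

For item 2, $q<\frac13$ gives $R_\infty<\infty$. Since $q\le\nu$, condition (2) holds for small $\eta$. Finally, $S_k\asymp k^{1+q}$.

For item 3, we have
$$R_{nT}^2\le D^2+Cs^2\Delta^2(LsT^2+\log T)\le CD^2,$$
by the choice of $s$ and $\Delta\le LD$. The left side of (2) is then at most $Cs(L+MD)$, so (2) holds with $K=nT$. The result follows from $S_{nT}\ge sT^2/2$. ∎

## D Proofs for Section 4

In this appendix, constants may depend on the schedule. A schedule with exponent $r$ also has every smaller exponent, so we may assume that $r<2$.

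### D.1 Two test problems, and proof of Theorem 4.1(1)

**A noisy quadratic.** Take $f_{1,2}(x)=\frac\mu2x^2\pm x$ and $x_0=0$, with $\mu\in[\frac12,1]$. Then $\mathbb Ex_k^2=O(k^{-r})$, uniformly in $\mu$. The recursion reads
$$x_{k+1}-(1+\beta_k-\mu\alpha_k)x_k+\beta_kx_{k-1}=\pm\alpha_k.$$
Taking root mean squares gives $\alpha_k\le(4+\alpha_k)\,O(k^{-r/2})$. Hence
$$\alpha_k=O(k^{-r/2}).\tag{15}$$

**A nearly flat function.** This is the usual Huber-type example (see Drori and Teboulle, 2014). Fix a smooth convex $\phi$ that is minimized at $0$, has bounded second and third derivatives, and satisfies $\phi'=1$ on $[\frac14,\infty)$. For $\epsilon$ below some $\epsilon_0>0$, the problem $f_1=f_2=\epsilon\phi$ with $x_0=1$ lies in $\mathcal P$. Define
$$u_k=\sum_{t\le k}\alpha_t\beta_{t+1}\cdots\beta_k,\qquad\Gamma_K=\sum_{k<K}u_k.$$
With $\epsilon=\min\{\epsilon_0,1/(2\Gamma_K)\}$, induction gives $x_k=1-\epsilon\Gamma_k\ge\frac12$ for $k\le K$. So $f(x_K)-f_*\ge\epsilon/4$, and therefore
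$$K^r=O(\Gamma_K).\tag{16}$$

By (15), $\Gamma_K=O(K^{2-r/2})$, so (16) forces $r\le\frac43$. If $\sup_k\beta_k<1$, then $\Gamma_K=O(K^{1-r/2})$, which forces $r\le\frac23$. ∎

### D.2 Proof of Theorem 4.1(2)

**Lemma D.1.** Suppose that the schedule has exponent $r<2$ under random reshuffling. For all large $N$, every integer interval $[a,b]\subset[N,2N]$ with $\beta_{a+1}\cdots\beta_b\ge\frac12$ satisfies
$$\sum_{k=a}^b\alpha_k^2=O(N^{-r}\log N).$$

*Proof.* By (15), we may discard three indices. So assume that the interval is a union of epochs $\{2\tau,2\tau+1\}$ and that the product of all its $\beta_k$ is at least $\frac12$. For these epochs, set
$$w_\tau=(\alpha_{2\tau},\ \alpha_{2\tau+1}/\beta_{2\tau+1})^\top.$$
Epochs with $\|w_\tau\|<N^{-2}$ contribute $O(N^{-3})$ in total. If there are fewer than two other epochs, we are done by (15). Otherwise let $s<t$ be the first two. It remains to bound $\sum_{\tau>t}\|w_\tau\|^2$.

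**Step 1: growth of the determinant.** Use the noisy quadratic, and write $\nabla f_{i_{2\tau}}(x)=\mu x+\varepsilon_\tau$. The $\varepsilon_\tau$ are independent uniform signs. Let
$$P_k=\begin{pmatrix}1+\beta_k-\mu\alpha_k&-\beta_k\\1&0\end{pmatrix},\qquad X_\tau=\begin{pmatrix}x_{2\tau}\\x_{2\tau-1}\end{pmatrix}.$$
Then $\det P_k=\beta_k$ and
$$X_{\tau+1}=P_{2\tau+1}(P_{2\tau}X_\tau-\varepsilon_\tau w_\tau).$$
Let $\hat\Sigma_\tau$ be the covariance of $P_{2\tau}X_\tau$, and let $\Sigma_\tau=\hat\Sigma_\tau+w_\tau w_\tau^\top$. Then
$$\operatorname{tr}\hat\Sigma_\tau\le\mathbb Ex_{2\tau+1}^2+\mathbb Ex_{2\tau}^2\le C_0N^{-r},\qquad\det\hat\Sigma_\tau=\beta_{2\tau}^2\beta_{2\tau-1}^2\det\Sigma_{\tau-1}.$$
When $\hat\Sigma_\tau$ is invertible,
$$\det\Sigma_\tau=\big(1+w_\tau^\top\hat\Sigma_\tau^{-1}w_\tau\big)\det\hat\Sigma_\tau\ge\big(1+N^r\|w_\tau\|^2/C_0\big)\det\hat\Sigma_\tau.$$
For large $N$, all these determinants are at most $1$. Hence, if $\det\Sigma_t>0$,
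$$\sum_{\tau>t}\log\big(1+N^r\|w_\tau\|^2/C_0\big)\le\log\frac4{\det\Sigma_t}.$$
By (15), $N^r\|w_\tau\|^2$ is bounded. It therefore suffices to find one $\mu\in[\frac12,1]$ for which $\det\Sigma_t$ is at least a fixed negative power of $N$.

**Step 2: a good curvature exists.** Define $\psi_k(\mu)$ by $(\psi_{2s+1},\psi_{2s})^\top=w_s$ and
$$\psi_{k+1}=(1+\beta_k-\mu\alpha_k)\psi_k-\beta_k\psi_{k-1}\qquad(k\ge2s+1).$$
Let $\Psi=(\psi_{2t+1},\psi_{2t})^\top$, $W=\det(\Psi,w_t)$ and $\gamma=\max_{[1/2,1]}|W|$. The vector $-\Psi$ is the coefficient of $\varepsilon_s$ in $P_{2t}X_t$, so $\hat\Sigma_t\succeq\Psi\Psi^\top$. Consequently, for large $N$ and all $\mu\in[\frac12,1]$,
$$\det\Sigma_t\ge W^2,\qquad\|\Psi\|\le1,\qquad\gamma\le1.$$

Both $\Psi$ and $W$ are polynomials in $\mu$ of degree at most $N$. Markov's inequality states that such a polynomial $p$ satisfies $\max|p'|\le4N^2\max|p|$ on $[\frac12,1]$. Thus $\|\Psi'\|\le4N^2$ and $|W'|\le4N^2\gamma$. The planar identity $\det(\Psi,\Psi')\,w_t=W\Psi'-W'\Psi$ and $\|w_t\|\ge N^{-2}$ then give
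$$|\det(\Psi,\Psi')|\le8N^4\gamma.$$

Next, let $\omega_k=\psi_{k+1}\psi_k'-\psi_k\psi_{k+1}'$. Differentiating the recursion gives the Christoffel–Darboux relation
$$\omega_k=\beta_k\omega_{k-1}+\alpha_k\psi_k^2.$$
Since $\omega_{2s}=0$ and $\omega_{2t}=\det(\Psi,\Psi')$, we obtain
$$\sum_{k=2s+1}^{2t}\alpha_k\psi_k^2\le16N^4\gamma.$$
Put $\bar\gamma=4N^2\sqrt\gamma$. Since $\alpha_k\le1$, we have $\alpha_k|\psi_k|\le\bar\gamma$ for $2s+1\le k\le2t$. By the definitions of $w_s$ and $W$, the bound $\alpha_k|\psi_k|\le2\bar\gamma$ also holds at $k=2s$ and at $k=2t+1$.

Epoch $s$ contains an index $j$, and epoch $t$ an index $j'$, with $\alpha_j,\alpha_{j'}\ge N^{-2}/3$. Hence $|\psi_j|,|\psi_{j'}|\le6N^2\bar\gamma$. With $\upsilon=\psi_{2s+1}-\psi_{2s}$, the recursion gives
$$\psi_{k+1}-\psi_k=\beta_{2s+1}\cdots\beta_k\,\upsilon+O(N\bar\gamma)\qquad(2s\le k\le2t).$$
These products are at least $\frac12$. Summing over $j\le k<j'$ therefore shows that $|\upsilon|=O(N^2\bar\gamma)$. Finally,
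$$N^{-2}\le\|w_s\|\le2|\psi_j|+|\upsilon|=O(N^4\sqrt\gamma).$$
So $\gamma$ is at least a constant times $N^{-12}$. For the maximizing $\mu$, $\det\Sigma_t$ is at least a constant times $N^{-24}$, as required. ∎

*Proof of Theorem 4.1(2).* Suppose that $r>1$, and fix $k$. Within each large dyadic block $[N,2N)$, group the indices $t\le k$ according to the integer $m\ge0$ for which
$$\beta_{t+1}\cdots\beta_k\in(2^{-m-1},2^{-m}].$$
Indices for which this product is zero do not contribute to $u_k$. Each group is an interval to which Lemma D.1 applies. By the Cauchy–Schwarz inequality, its contribution to $u_k$ is
$$O\big(2^{-m}N^{(1-r)/2}\sqrt{\log N}\big).$$
This is summable over $m$ and over dyadic $N$, so $u_k$ is bounded uniformly in $k$. Thus $\Gamma_K=O(K)$, which contradicts (16). ∎

### D.3 Proof of Corollary 4.2

By Lemma A.1, (SHB-IMA) is a schedule in the sense of Section 4. Under reshuffling, Theorem 2.1(2) shows that a constant step size has every exponent below $1$. Under a fixed order, take $\eta_k=\eta(k+1)^q$ with $0\le q<\frac13$ and $\eta$ small. Theorem 3.1 then gives the exponent $1+q$, uniformly over $\mathcal P$. Theorem 4.1 excludes exponents above $1$ and $4/3$, respectively. ∎
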